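\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dw}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\linexp}{\textsc{LinExp3}}
\newcommand{\linreal}{\textsc{RealLinExp3}}
\newcommand{\linrobust}{\textsc{RobustLinExp3}}

\title{A short proof of the regret bound for\\ adversarial linear contextual bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

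\begin{abstract}
We revisit the $K$-armed linear contextual bandit problem with adversarial losses and
i.i.d.~contexts, and give a short, self-contained proof of the regret bound of Neu and
Olkhovskaya (2020) for \linreal. The algorithm, the assumptions and the parameter range are
unchanged, and one constant improves from $3$ to $4/3$. The difficult step in the original
analysis is a second-moment bound for a sum of products of random matrices. We obtain it by
multiplying the sum by one more factor. This shifts the sum by one index, and all but the
boundary terms cancel. We also correct the explicitly tuned form of the original bound, which
omits a term.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a contextual bandit problem, a learner sees some side information, takes an action, and is
told the loss of that action only. The linear version of the problem was first studied with
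losses that follow a fixed model \citep{AL99,APS11}. \citet{NO20} let an adversary change the
model in every round, while keeping the contexts i.i.d. Their main result, Theorem~2 of that
paper, bounds the regret of an efficient algorithm called \linreal\ by
$\widetilde O(\sqrt T)$ over $T$ rounds.

The algorithm combines exponential weights with Matrix Geometric Resampling (MGR), a matrix
version of a method of \citet{NB13}. MGR estimates an inverse covariance matrix by
\[
 S=\beta\,(I+C_1+C_1C_2+\dots+C_1\cdots C_M),
\]
where the $C_j$ are i.i.d.~symmetric contractions. The mean of $S$ is a geometric series, and
the difficulty lies in its second moment. \citet[Lemma~6 and Appendix~B]{NO20} apply the
Araki--Lieb--Thirring inequality, expand $S^2$, and estimate the resulting double sum of matrix
products. That calculation treats $S$ as symmetric and the $C_j$ as commuting, although neither
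property holds in general.

Our contribution is a proof in which the double sum is never evaluated. The quantity we need is,
up to a constant, the squared length that a vector $SZ$ loses when it is multiplied by a fresh
factor $C_0$. In distribution, this multiplication just removes the first term of the sum and
appends a new last term. The terms have nonnegative expected inner products, so the loss is at
most twice the inner product of the first term with the whole sum. This is again the geometric
series that gives the mean of $S$. The rest of the proof is the \textsc{Exp3} argument of
\citet{ACFS02}, applied at a ghost context as in \citet{NO20}. We prove that part in full as well.

Several later works return to the second moment of MGR. \citet{LWL21} and \citet{SKM23} average
independent copies of the estimator and use matrix concentration, and \citet{DLWZ23} replace MGR
by the inverse of an empirical covariance matrix. These arguments concern different estimators.
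Closest to our work are \citet[Lemma~2]{NO21}, who state the bound for unaveraged MGR with the
constant $4/3$, and \citet{ZHCN23} and \citet[Appendix~I]{Wei26}, who analyze unaveraged MGR for
other bandit problems. Thus we claim neither the inequality nor its constant as new, only the
proof. We have not compared that proof line by line with the appendices of these last three
papers.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the algorithm and the
theorem. The entire proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} discusses
its ingredients. Two appendices, which the proof does not use, treat parameter tuning and
misspecified losses.

\paragraph{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
operator norm of a matrix. We write $\preccurlyeq$ for the semidefinite order and $[K]$ for
$\{1,\dots,K\}$. An empty product of matrices equals $I$.

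\section{Preliminaries}\label{sec:prelim}
There are $K\ge2$ actions, and each round $t=1,\dots,T$ has three steps:
\begin{enumerate}
\item the adversary, who may use the past, selects $\theta_{t,1},\dots,\theta_{t,K}\in\real^d$,
 which define the losses $\ell_t(x,a)=\ip{x}{\theta_{t,a}}$;
\item a context $X_t\sim\Dw$ is drawn independently of everything so far and shown to the learner;
\item the learner picks $A_t\in[K]$ and observes $\ell_t(X_t,A_t)$.
\end{enumerate}
Performance is measured by the regret
\[
 R_T=\sup_{\pi^*}\ \E\Bigl[\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,\pi^*(X_t))\bigr)\Bigr],
\]
where $\pi^*$ ranges over all measurable maps from $\real^d$ to $[K]$.

The assumptions are those of \citet{NO20}. For all $t$, $a$ and all $x$ in the support $\X$ of
$\Dw$, we have $\|x\|\le\sigma$, $\|\theta_{t,a}\|\le R$ and $|\ell_t(x,a)|\le1$. The matrix
$\Sigma=\E[X_tX_t^\top]$ has smallest eigenvalue $\lmin>0$, and the learner can sample from $\Dw$.

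We write $\E_t$ for expectation given everything that precedes the draw of $X_t$. This includes
$\ell_t$ and the learner's earlier random draws. The \emph{ghost context} $X_0\sim\Dw$ is
independent of the whole run.

\section{Algorithm and main result}\label{sec:main}
Given estimates $\htheta_{s,a}$ of the past loss vectors, the template \linexp\ draws $A_t$ from
$\pi_t(\cdot|X_t)$, where
\[
 \pi_t(a|x)=(1-\gamma)\,q_t(a|x)+\frac{\gamma}{K},
 \qquad
 q_t(a|x)=\frac{\exp\bigl(-\eta\sum_{s<t}\ip{x}{\htheta_{s,a}}\bigr)}{W_t(x)},
\]
and $W_t(x)$ is the sum of the numerators over $a$. The instance \linreal\ builds its estimates by
MGR. In round $t$, it draws $M$ fresh independent pairs $X(j)\sim\Dw$,
$A(j)\sim\pi_t(\cdot|X(j))$ and sets
\begin{gather*}
 C_{j,a}=I-\beta\,\II{A(j)=a}X(j)X(j)^\top,
 \qquad
 \widehat\Sigma^+_{t,a}=\beta\sum_{k=0}^M C_{1,a}\cdots C_{k,a},\\
 \htheta_{t,a}=\widehat\Sigma^+_{t,a}X_t\,\ell_t(X_t,A_t)\,\II{A_t=a}.
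\end{gather*}

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$, let $M\ge0$ be an integer, and let $0<\eta\le\frac{2}{M+1}$ and
$0<\beta\le\frac1{2\sigma^2}$. Then \linreal\ satisfies
\begin{equation}\label{eq:main}
 R_T\le 2T\sigma R\exp\Bigl(-\frac{\gamma\beta\lmin M}{K}\Bigr)+2\gamma T
 +\frac43\,\eta KdT+\frac{\log K}{\eta}.
\end{equation}
In particular, suppose that $L=\log(T\sigma^2R^2)>0$ and that the parameters
\begin{equation}\label{eq:tuning}
 \beta=\frac1{2\sigma^2},\qquad
 M=\Bigl\lceil\frac{K\sigma^2L}{\gamma\lmin}\Bigr\rceil,\qquad
 \gamma=\sqrt{\frac LT},\qquad
 \eta=\sqrt{\frac{\log K}{dKTL}}
\end{equation}
meet these conditions. Then
\begin{equation}\label{eq:tuned}
 R_T\le 2\sqrt T+2\sqrt{TL}+\sqrt{dKT\log K}\,\Bigl(\frac{4}{3\sqrt L}+\sqrt L\Bigr).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} is the bound of \citet[Theorem~2]{NO20} with $4/3$ in place of $3$.
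For the parameters~\eqref{eq:tuning}, that paper displays the bound
$4\sqrt T+\sqrt{dKT\log K}\,(3+\sqrt L)$, which does not account for the exploration cost
$2\gamma T=2\sqrt{TL}$. Appendix~\ref{app:tuning} shows that this display is false as printed, so
a correction such as~\eqref{eq:tuned} is necessary.

\section{Analysis}\label{sec:analysis}
We first bound the regret of the template in terms of the range, the bias and the second moment
of its loss estimates $\hloss_t(x,a)=\ip{x}{\htheta_{t,a}}$. Section~\ref{sec:mgr} controls these
three quantities for MGR, and Section~\ref{sec:proof} substitutes the results.

\begin{lemma}\label{lem:template}
Suppose that a function $b$ and a number $V$ satisfy, for all $t$, $a$ and $x\in\X$,
\[
 \eta|\hloss_t(x,a)|\le1,\qquad
 \bigl|\E_t[\hloss_t(x,a)]-\ell_t(x,a)\bigr|\le b(x),\qquad
 \E_t\Bigl[\sum_{a'}\pi_t(a'|X_0)\hloss_t(X_0,a')^2\Bigr]\le V.
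\]
Then \linexp\ satisfies $R_T\le 2(1-\gamma)T\,\E[b(X_0)]+2\gamma T+\eta VT+(\log K)/\eta$.
\end{lemma}

\begin{proof}
Fix $\pi^*$ and put $r_t(x,f)=\sum_a q_t(a|x)f(x,a)-f(x,\pi^*(x))$. Since $e^{-z}\le1-z+z^2$ for
$|z|\le1$ and $\log y\le y-1$ for $y>0$,
\[
 \log\frac{W_{t+1}(x)}{W_t(x)}=\log\sum_a q_t(a|x)e^{-\eta\hloss_t(x,a)}
 \le\sum_a q_t(a|x)\bigl(-\eta\hloss_t(x,a)+\eta^2\hloss_t(x,a)^2\bigr).
\]
Sum over $t$, and use $W_1(x)=K$ and $\log W_{T+1}(x)\ge-\eta\sum_t\hloss_t(x,\pi^*(x))$, to get
\begin{equation}\label{eq:hedge}
 \sum_{t=1}^T r_t(x,\hloss_t)\le\frac{\log K}{\eta}
 +\eta\sum_{t=1}^T\sum_a q_t(a|x)\hloss_t(x,a)^2 .
\end{equation}
Under $\E_t$, the functions $q_t$ and $\ell_t$ are fixed, and $X_0$ has the law of $X_t$ and is
independent of $\hloss_t$. Uniform exploration costs at most $2\gamma$ per round. Hence
\begin{align*}
 \E_t\bigl[\ell_t(X_t,A_t)-\ell_t(X_t,\pi^*(X_t))\bigr]
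 &\le2\gamma+(1-\gamma)\,\E_t[r_t(X_0,\ell_t)]\\
 &\le2\gamma+(1-\gamma)\,\E_t\bigl[r_t(X_0,\hloss_t)+2b(X_0)\bigr].
\end{align*}
Take expectations, sum over $t$, apply~\eqref{eq:hedge} at $x=X_0$, and use
$(1-\gamma)q_t\le\pi_t$.
\end{proof}

\subsection{The moments of MGR}\label{sec:mgr}
Let $Z,Z_0,Z_1,\dots$ be i.i.d.~random vectors in $\real^d$ with $\beta\|Z\|^2\le\frac12$, and
define
\[
 C_j=I-\beta Z_jZ_j^\top,\qquad P_k=C_1\cdots C_k,\qquad S=\beta\sum_{k=0}^MP_k .
\]
Put $H=\E[ZZ^\top]$ and $D=\E[C_j]=I-\beta H$. The matrices $C_j$ and $D$ lie between $0$ and $I$
in the semidefinite order, and $\E[P_k]=D^k$ by independence. Therefore
\begin{equation}\label{eq:mean}
 \|S\|\le\beta(M+1)
 \qquad\text{and}\qquad
 \E[S]\,H=\beta\sum_{k=0}^MD^kH=I-D^{M+1}.
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lem:shift}
$\E\bigl[\ip{Z_0}{SZ}^2\bigr]\le\frac43d$.
\end{lemma}

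\begin{proof}
Let $u=\sum_{k=0}^MP_kZ$, so that $SZ=\beta u$. Expanding the square gives
\begin{equation}\label{eq:energy}
 \|u\|^2-\|C_0u\|^2=\beta\bigl(2-\beta\|Z_0\|^2\bigr)\ip{Z_0}{u}^2
 \ge\tfrac32\beta\,\ip{Z_0}{u}^2 .
\end{equation}
The numbers $g_{jk}=g_{kj}=\E\ip{P_jZ}{P_kZ}$ are nonnegative. Indeed, for $j\le k$, averaging
over $Z$ and $C_{j+1},\dots,C_k$ gives
\[
 g_{jk}=\E\tr\bigl(P_kZZ^\top P_j^\top\bigr)=\E\tr\bigl(P_j\,D^{k-j}H\,P_j^\top\bigr)\ge0,
\]
because $D^{k-j}H=H^{1/2}D^{k-j}H^{1/2}\succcurlyeq0$. Renaming each $C_j$ as $C_{j+1}$ shows that
$C_0u=\sum_{k=0}^MC_0C_1\cdots C_kZ$ has the same law as $\sum_{k=1}^{M+1}P_kZ$. Consequently,
\begin{equation}\label{eq:shift}
 \E\|u\|^2-\E\|C_0u\|^2
 =\sum_{j,k=0}^{M}g_{jk}-\sum_{j,k=1}^{M+1}g_{jk}
 \le2\sum_{k=0}^Mg_{0k}
 =2\sum_{k=0}^M\tr(D^kH)\le\frac{2d}{\beta}.
\end{equation}
The first inequality holds because the terms with $1\le j,k\le M$ cancel and all terms are
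nonnegative. The second follows from~\eqref{eq:mean}. Together, \eqref{eq:energy}
and~\eqref{eq:shift} give $\beta^2\,\E[\ip{Z_0}{u}^2]\le\frac43d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $t$ and $a$, and draw a ghost action $A_0\sim\pi_t(\cdot|X_0)$ using fresh randomness. Under
$\E_t$, the vectors
\[
 Z=\II{A_t=a}X_t,\qquad Z_0=\II{A_0=a}X_0,\qquad Z_j=\II{A(j)=a}X(j)\quad(1\le j\le M)
\]
are i.i.d., so Section~\ref{sec:mgr} applies. In its notation,
$\htheta_{t,a}=SZ\,\ell_t(X_t,a)=SZZ^\top\theta_{t,a}$. We check the three conditions of
Lemma~\ref{lem:template}.

\emph{Range.} By~\eqref{eq:mean}, $\eta|\hloss_t(x,a)|\le\eta\sigma^2\beta(M+1)\le1$.

\emph{Bias.} As $S$ and $Z$ are independent, \eqref{eq:mean} gives
$\E_t[\htheta_{t,a}]-\theta_{t,a}=-D^{M+1}\theta_{t,a}$. From $\pi_t\ge\gamma/K$ we get
$H\succcurlyeq\frac\gamma K\Sigma$, and so $\|D\|\le1-\gamma\beta\lmin/K$. We may therefore take
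$b(x)=\sigma R\exp(-\gamma\beta\lmin M/K)$.

\emph{Second moment.} By $|\ell_t|\le1$ and Lemma~\ref{lem:shift},
\[
 \E_t\bigl[\pi_t(a|X_0)\hloss_t(X_0,a)^2\bigr]=\E_t\bigl[\ip{Z_0}{\htheta_{t,a}}^2\bigr]
 \le\E_t\bigl[\ip{Z_0}{SZ}^2\bigr]\le\tfrac43d .
\]
Summing over $a$, we may take $V=\frac43Kd$.

Lemma~\ref{lem:template} now yields~\eqref{eq:main}. Under~\eqref{eq:tuning}, the first term
of~\eqref{eq:main} is at most $2T\sigma Re^{-L/2}=2\sqrt T$, and substituting $\gamma$ and $\eta$
in the other terms gives~\eqref{eq:tuned}. \qed

\section{Discussion}\label{sec:conc}
A direct expansion of the second moment produces $(M+1)^2$ terms $\E\tr(HP_jHP_k^\top)$, which
depend on fourth moments of the contexts and must all be estimated. The proof of
Lemma~\ref{lem:shift} uses only the sign of its cross terms, and the only sum it evaluates is the
one already needed for the bias. It involves no matrix inverse, no reordering of random factors
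and no concentration inequality. It also covers the reversed products $C_k\cdots C_1$ computed by
the fast implementation of \citet[Appendix~D]{NO20}. Reversal replaces $S$ by $S^\top$, which
leaves~\eqref{eq:mean} intact and merely exchanges $Z$ and $Z_0$ in the lemma.

Both devices in that proof have a history. Identity~\eqref{eq:energy} is the usual one-step energy
relation for least-mean-squares iterations \citep{Say03,BM13}, and \citet{NO20} already remark
that MGR is related to such iterations. Shifting an i.i.d.~sequence is a standard way to study
random affine recursions \citep{DF99}. What we add is to treat the ghost sample as one more
resampling step, and to use $g_{jk}\ge0$ to discard the far boundary, so that the argument works
for every finite $M$.

Since the algorithm is unchanged, it still needs samples from $\Dw$, and its guarantee still
depends on $\lmin$. \citet{LWZ23} obtain $\widetilde O(\sqrt T)$ regret without a simulator by a
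different method.

\appendix

\section{Tuning the parameters}\label{app:tuning}
We first show that the tuned display of \citet[Theorem~2]{NO20} has to be changed.

\begin{proposition}
There is an instance on which, for all large $T$, the parameters~\eqref{eq:tuning} meet the
conditions of Theorem~\ref{thm:main} and yet $R_T>4\sqrt T+\sqrt{dKT\log K}\,(3+\sqrt L)$.
\end{proposition}

\begin{proof}
Take $d=1$, $K=2$, $X_t=1$, $\theta_{t,1}=-1$ and $\theta_{t,2}=1$, with $\sigma=R=\lmin=1$. Then
$L=\log T$, $\gamma\to0$ and $\eta(M+1)\to\sqrt{2\log2}<2$, so the conditions hold for large $T$.

Let $\Delta_t=\htheta_{t,2}-\htheta_{t,1}=\widehat\Sigma^+_{t,A_t}$. We have
$\Delta_t\ge\beta=\frac12$, and $\E_t[\Delta_t]\le2$ by~\eqref{eq:mean}. Put
$G_t=\sum_{s\le t}\Delta_s$ and $p_t=q_t(2|1)$. The function $f(z)=\eta^{-1}\log(1+e^{-\eta z})$ is
convex and decreasing, and $f'(G_{t-1})=-p_t$. Hence $p_t\Delta_t\ge f(G_{t-1})-f(G_t)$, and
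\[
 2\,\E\sum_{t=1}^Tp_t\ge\E\sum_{t=1}^Tp_t\Delta_t\ge f(0)-f(T/2)
 \ge\frac{\log2-e^{-\eta T/2}}{\eta}.
\]
Each play of the second action adds $2$ to the regret, so
\[
 R_T=\gamma T+2(1-\gamma)\,\E\sum_{t=1}^Tp_t\ge\sqrt{TL}+\sqrt{2TL\log2}-O(L).
\]
The bound in the statement is only $\sqrt{2TL\log2}+O(\sqrt T)$.
\end{proof}

The choice~\eqref{eq:tuning} is also restrictive. Let $\kappa=\sigma^2/\lmin$, and note that
$\kappa\ge d$ since $d\lmin\le\tr\Sigma\le\sigma^2$. Under~\eqref{eq:tuning} we have
$\eta M\ge\kappa\sqrt{K\log K/d}\ge\sqrt{dK\log K}$. The condition $\eta(M+1)\le2$ thus forces
$dK\log K<4$, however large $T$ is.

The following choice is admissible on every instance once $T$ is large. Keep the formulas for
$\beta$ and $M$, and set
\[
 \eta=\frac12\sqrt{\frac{\log K}{K\kappa LT}},\qquad\gamma=\eta K\kappa L .
\]
Suppose that $L\ge1$ and $\gamma<1$. Then $\eta\le\frac12$ and $M=\lceil1/\eta\rceil$, so
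$\eta(M+1)\le1+2\eta\le2$, and \eqref{eq:main} gives
\[
 R_T\le2\sqrt T+4\eta K\kappa LT+\frac{\log K}{\eta}=2\sqrt T+4\sqrt{K\kappa LT\log K}.
\]
This is $\widetilde O(\sqrt{KdT})$ when $\kappa=O(d)$. It agrees with the rate that
\citet[Table~1]{KRTVC24} attribute to \citet{NO20}.

\section{Nearly linear losses}\label{app:robust}
Lemma~\ref{lem:template} also yields the companion result of \citet[Theorem~1]{NO20}, by
essentially their calculation. Let $\ell_t(x,a)=\ip{x}{\theta_{t,a}}+\varepsilon_t(x,a)$, where
both parts are fixed before $X_t$ is drawn, $|\varepsilon_t|\le\varepsilon$ and $|\ell_t|\le1$.
The algorithm \linrobust\ is \linexp\ with the estimates
\[
 \htheta_{t,a}=\frac{\II{A_t=a}}{\pi_t(a|X_t)}\,\Sigma^{-1}X_t\,\ell_t(X_t,A_t).
\]
As in the original proof, we measure bias against the linear part of the loss, and we write
$R_T^{\mathrm{lin}}$ for the regret in that part. The regret in the full loss is at most
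$R_T^{\mathrm{lin}}+2\varepsilon T$.

\begin{proposition}
If $\gamma\in(0,1)$ and $0<\eta\le\gamma\lmin/(K\sigma^2)$, then \linrobust\ satisfies
\[
 R_T^{\mathrm{lin}}\le2\varepsilon\sqrt d\,T+2\gamma T+\frac{\eta KdT}{\gamma}+\frac{\log K}{\eta}.
\]
\end{proposition}

\begin{proof}
Let $h(x)=x^\top\Sigma^{-1}x=\E_t[(x^\top\Sigma^{-1}X_t)^2]$, so that $\E[h(X_0)]=d$. From
$\pi_t\ge\gamma/K$ we get $|\hloss_t(x,a)|\le K\sigma^2/(\gamma\lmin)$ and
$\E_t[\hloss_t(x,a)^2]\le Kh(x)/\gamma$. By the Cauchy--Schwarz inequality,
\[
 \bigl|\E_t[\hloss_t(x,a)]-\ip{x}{\theta_{t,a}}\bigr|
 =\bigl|\E_t[x^\top\Sigma^{-1}X_t\,\varepsilon_t(X_t,a)]\bigr|\le\varepsilon\sqrt{h(x)} .
\]
Apply Lemma~\ref{lem:template} to the linear parts, with $V=Kd/\gamma$ and
$\E[b(X_0)]\le\varepsilon\sqrt d$. These parts are bounded by $1+\varepsilon$ rather than $1$,
which changes only the exploration cost in the proof of the lemma, to $2\gamma(1+\varepsilon)$ per
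round. Finally,
$2(1-\gamma)\varepsilon\sqrt d+2\gamma(1+\varepsilon)\le2\varepsilon\sqrt d+2\gamma$.
\end{proof}

When $\eta=T^{-2/3}(Kd)^{-1/3}(\log K)^{2/3}$ and $\gamma=T^{-1/3}(Kd\log K)^{1/3}$ are admissible,
the bound becomes $4T^{2/3}(Kd\log K)^{1/3}+2\varepsilon\sqrt d\,T$.

\end{document}
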